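# What the data diagnostic matrix can certify: sharp bounds for Bayesian models with strongly log-concave data distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based data reduction keeps the $s$ leading eigendirections of a diagnostic matrix and reads the trailing eigenvalues as a measure of posterior error. For general likelihoods, this reading rests on a logarithmic Sobolev constant of the joint law that is rarely known. We determine what the eigenvalue tail certifies under assumptions on the prior and the likelihood alone. Suppose that the prior has log-Sobolev constant at most one, that the Hessian in the data of the negative log-likelihood lies between $I$ and $\kappa I$, and that the tail carries at most a fraction $\tau$ of the trace. For every $s\ge2$, the worst expected Kullback–Leibler error, over all dimensions and relative to the trace, equals
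$$\tau+\min\{1,\ (\kappa-1)^2,\ \kappa s/\log(1/\tau)\}$$
up to universal constants. The linear rate known for Gaussian noise thus becomes logarithmic for every finite $\kappa>1$. The lower bound uses a Gaussian prior and a likelihood built from an expander code. By enlarging the data dimension, it can be made to hold for all linear summaries of any prescribed dimension.

## 1 Introduction

In Bayesian inference with high-dimensional observations, it is often useful to replace the data $Y\in\mathbb R^m$ by a projection $Y_s\in\mathbb R^s$ before inferring the parameter $X\in\mathbb R^d$. The resulting expected Kullback–Leibler (KL) error is the information that the projection discards:
$$\mathcal E=\mathbb E\,D_{\rm KL}(\pi_{X|Y}\|\pi_{X|Y_s})=I(X;Y)-I(X;Y_s).$$
Baptista, Marzouk and Zahm (2022) project onto the leading eigenvectors of
$$H_Y=\mathbb E\big[(\nabla_x\nabla_y\log\pi_{Y|X})(\nabla_x\nabla_y\log\pi_{Y|X})^T\big]\in\mathbb R^{m\times m}.$$
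When only the data are reduced, their main theorem reads
$$\mathcal E\le \overline C(\pi_{X,Y})^2\sum_{j>s}\lambda_j(H_Y).\tag{1}$$
Here $\overline C(\pi_{X,Y})$ bounds the log-Sobolev constants of the joint law conditioned on all affine subspaces. When it is unknown, they suggest choosing $s$ from the eigenvalue tail alone.

Later work has adopted these projections for experimental design (Li, Baptista and Marzouk, 2024), and has kept the joint assumption for tempered posteriors (Bouillon and Dunbar, 2026). Chen, Arnaud, Baptista and Zahm (2024) note that the assumption is hard to verify. They remove it for additive Gaussian noise, where a Poincaré inequality for the prior gives a bound linear in the tail. Doumbouya, Vidard and Zahm (2026) obtain other certificates from covariance and Fisher information matrices of the data. For *parameter* reduction, assumptions on the prior suffice with general likelihoods (Cui and Zahm, 2021).

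One might therefore expect (1) to hold for any well-behaved likelihood, with a constant read off from the prior and the noise. We show that it does not, and we find the optimal replacement. Assume that the prior has log-Sobolev constant at most one, that $I\preceq-\nabla_y^2\log\pi_{Y|X}\preceq\kappa I$, and that the tail is at most $\tau\operatorname{Tr}H_Y$. For $s\ge2$ we prove
$$\sup\frac{\mathcal E}{\operatorname{Tr}H_Y}\ \asymp\ \tau+\min\Big\{1,\ (\kappa-1)^2,\ \frac{\kappa s}{\log(1/\tau)}\Big\}.$$
The factor $s$ matters. Because of it, for fixed $\kappa>1$, even a tail that is exponentially small in $s$ does not force the relative error to vanish.

The closest precedent for the lower bound is the insufficient statistic of Kagan and Shepp (2005), which preserves Fisher information; see also Pollard (2013). Their example uses densities that vanish at parameter-dependent points. Our densities are positive, well conditioned and log-concave, and the loss grows linearly with $s$.

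Section 2 states the results. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 discusses consequences and open questions. Auxiliary proofs are in Appendix A.

## 2 Certifying data dimension reduction

Throughout, $|\cdot|$ is the Euclidean norm and $c,C$ are positive universal constants. For an orthogonal matrix $V=[V_s,V_\perp]$, put $Y_s=V_s^TY$, $Y_\perp=V_\perp^TY$, and
$$\mathcal E=I(X;Y_\perp|Y_s),\qquad \Lambda=\operatorname{Tr}H_Y,\qquad \delta=\operatorname{Tr}(V_\perp^TH_YV_\perp).$$
The minimum of $\delta$ over $V$ is $\sum_{j>s}\lambda_j(H_Y)$. It is attained when $V_s$ contains leading eigenvectors.

**Definition 1.** For $1\le\kappa\le\infty$, the class $\mathcal M_\kappa$ consists of the models, in any dimensions $d,m$, with the following properties.

1. The prior has a density, and $\operatorname{Ent}_{\pi_X}(f^2)\le2\,\mathbb E|\nabla f(X)|^2$ for locally Lipschitz $f$.
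2. The potential $\Phi(x,y)=-\log\pi_{Y|X}(y|x)$ is $C^2$, and $I\preceq\nabla_y^2\Phi\preceq\kappa I$.
3. The matrix $\nabla_x\nabla_y\Phi$ grows at most polynomially in $y$, locally uniformly in $x$, and $0<\Lambda<\infty$.

The growth condition justifies differentiation under integrals over $y$. Models in $\mathcal M_1$ are Gaussian error models $Y=G(X)+\mathcal N(0,I)$.

**Definition 2.** For $0<\tau<1$, let $\omega(\kappa,s,\tau)$ be the supremum of $\mathcal E/\Lambda$ over models in $\mathcal M_\kappa$ with $m>s$ and $\sum_{j>s}\lambda_j(H_Y)\le\tau\Lambda$, where $V_s$ contains $s$ leading eigenvectors of $H_Y$.

**Theorem 1.** *For all $1\le\kappa\le\infty$, $s\ge2$ and $0<\tau<1$,*
$$c\,\Omega\le\omega(\kappa,s,\tau)\le C\,\Omega,\qquad \Omega=\tau+\min\Big\{1,\ (\kappa-1)^2,\ \frac{\kappa s}{\log(1/\tau)}\Big\}.$$

Theorem 1 follows from the next two results.

**Theorem 2 (Upper bounds).** *For every model in $\mathcal M_\kappa$, every $s\ge1$ and every $V$,*
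$$\mathcal E\le I(X;Y)\le\Lambda/2.\tag{2}$$
*If $\kappa<\infty$, then also*
$$\mathcal E\le\big(\sqrt\delta+2(\kappa-1)\sqrt\Lambda\big)^2,\tag{3}$$
$$\mathcal E\le 30\,s\Lambda/R^2+4e^{7\kappa R^2}\delta\qquad\text{for all }R\ge\sqrt s.\tag{4}$$

*Proof.* See Section 3. ∎

**Theorem 3 (Examples).** *Let $1<\kappa<\infty$, $s\ge2$, $0<\tau<1$ and $s'\ge1$. There is a model in $\mathcal M_\kappa$, with standard Gaussian prior in dimension $d\le s$ and some data dimension $m>s$, such that*
$$\sum_{j>s}\lambda_j(H_Y)\le\tau\Lambda,\qquad \Lambda\le C\Big(\frac{s}{\min\{1,(\kappa-1)^2\}}+\frac{\log(1/\tau)}{\kappa}\Big),$$
*and every linear map $Q$ of rank at most $s'$ satisfies*
$$I(X;Y)-I(X;QY)\ge s/24.$$

*Proof.* See Section 4. ∎

*Proof of Theorem 1.* Put $L=\log(1/\tau)$. By (2) and (3), $\omega\le1/2$ and $\omega\le2\tau+8(\kappa-1)^2$. If $L\ge8\kappa s$, then (4) with $R^2=L/(8\kappa)$ gives
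$$\omega\le240\kappa s/L+4e^{-L/8}\le252\,\kappa s/L.$$
If $L<8\kappa s$, the same bound follows from (2). Hence $\omega\le252\,\Omega$.

For the lower bound, first take $Y=\operatorname{diag}(\sqrt{\lambda_j})X+\mathcal N(0,I)$ with standard Gaussian $X$. Let $s$ of the $\lambda_j$ equal $(1-\tau)/s$ and $M$ of them equal $\tau/M$. For large $M$ this gives $\omega\ge\frac M2\log(1+\tau/M)\ge\tau/4$. Theorem 3 with $s'=s$ supplies the other term of $\Omega$ when $1<\kappa<\infty$. The case $\kappa=\infty$ follows by monotonicity in $\kappa$. ∎

**Remark 1 (Exponential decay).** Fix $1<\kappa<\infty$ and let $s\to\infty$. Then $\omega(\kappa,s,\tau_s)\to0$ if and only if $\log(1/\tau_s)/s\to\infty$. For $\tau=e^{-\beta s}$, Theorem 3 and (2) give models in which every linear summary of dimension $s'$ loses at least a fraction of $I(X;Y)$ that depends only on $\kappa$ and $\beta$. A better choice of subspace therefore cannot repair the failure.

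**Remark 2 (Parameters versus data).** Suppose that the prior has subspace log-Sobolev constant at most one, and split $X$ using an orthogonal matrix $[U_r,U_\perp]$. The bound of Cui and Zahm (2021), followed by the Poincaré inequality in $y$, gives
$$I(X_\perp;Y|X_r)\le\tfrac12\mathbb E|U_\perp^T\nabla_x\Phi|^2\le\tfrac12\mathbb E\|\nabla_x\nabla_y\Phi\,U_\perp\|_F^2$$
for every $\kappa$. The obstruction thus concerns only data reduction. It is consistent with (1), because $\overline C(\pi_{X,Y})$ may be very large or infinite in our examples.

## 3 Auxiliary observations and proof of Theorem 2

We use standard facts about a density proportional to $e^{-v}$ on $\mathbb R^p$ with $\nabla^2v\succeq\rho^2I$ (Bakry, Gentil and Ledoux, 2014).

- It satisfies the log-Sobolev and Poincaré inequalities with constant $\rho^{-2}$.
- Lipschitz functions satisfy $\mathbb Ee^{f-\mathbb Ef}\le \exp(\operatorname{Lip}(f)^2/2\rho^2)$.
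- The mean squared distance to the mode is at most $p/\rho^2$, by integration by parts.

Write $A=Y_s$, $B=Y_\perp$ and $y=(a,b)$, so that $\delta=\mathbb E\|\nabla_x\nabla_b\Phi\|_F^2$.

Let $Z$ have a conditional density $p(z|x)$ whose square root is locally Lipschitz in $x$, and let $\mathcal S_Z=\nabla_x\log p(Z|X)$ be its score. The prior's log-Sobolev inequality, applied to $f^2=p(z|\cdot)/p(z)$, gives
$$D_{\rm KL}(\pi_{X|Z}\|\pi_X)\le\tfrac12\mathbb E\big[|\mathcal S_Z|^2\,\big|\,Z\big].\tag{5}$$
Given $X$, the score $\mathcal S_Y$ is centered. The Poincaré inequality in $y$ therefore gives $\mathbb E|\mathcal S_Y|^2\le\Lambda$. Together with (5), this proves (2).

### 3.1 Nearly Gaussian likelihoods

Let $X'\sim\pi_X$ be independent of $(X,Y)$. For any kernel $q$ we have $\mathcal E\le\mathbb ED_{\rm KL}(\pi_{B|A,X}\|q(\cdot|A))$. Take $q=\pi_{B|A,X=x'}$, apply its log-Sobolev inequality, and average over $x'$. This yields
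$$\mathcal E\le\tfrac12\mathbb E|\nabla_b\Phi(X,Y)-\nabla_b\Phi(X',Y)|^2.\tag{6}$$

We estimate the right side by synchronous coupling. For each $x$, let $Y^x_t$ be the stationary solution of
$$dY_t^x=-\nabla_y\Phi(x,Y_t^x)\,dt+\sqrt2\,d\mathsf W_t,$$
using one two-sided Brownian motion $\mathsf W$ for all $x$. These solutions exist because the drift is Lipschitz and contractive. The variable $Y^x:=Y_0^x$ has law $\pi_{Y|X=x}$.

Strong convexity gives, for almost every $t$,
$$\tfrac{d}{dt}|Y_t^x-Y_t^{x'}|\le-|Y_t^x-Y_t^{x'}|+|\nabla_y\Phi(x,Y_t^x)-\nabla_y\Phi(x',Y_t^x)|.$$
Integrating from $-\infty$ and using stationarity, we obtain
$$\|Y^x-Y^{x'}\|_{L^2}\le\|\nabla_y\Phi(x,Y^x)-\nabla_y\Phi(x',Y^x)\|_{L^2}.$$

The function $\phi(x,y)=\nabla_b\Phi(x,y)-b$ is $(\kappa-1)$-Lipschitz in $y$. Put $\Xi^x=\phi(x,Y^x)$. Both $x\mapsto Y^x$ and $x\mapsto\Xi^x$ are locally Lipschitz maps into $L^2$. For almost every $x$, their derivatives satisfy
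$$\|\partial_jY^x\|_{L^2}\le\|(\partial_{x_j}\nabla_y\Phi)(x,Y^x)\|_{L^2},$$
$$\|\partial_j\Xi^x\|_{L^2}\le\|(\partial_{x_j}\nabla_b\Phi)(x,Y^x)\|_{L^2}+(\kappa-1)\|\partial_jY^x\|_{L^2}.$$
Take $X,X'$ independent of $\mathsf W$. The prior's Poincaré inequality, applied in an orthonormal basis of $L^2$, gives
$$\mathbb E|Y^X-Y^{X'}|^2\le2\Lambda,\qquad \mathbb E|\Xi^X-\Xi^{X'}|^2\le2\big(\sqrt\delta+(\kappa-1)\sqrt\Lambda\big)^2.$$
With $Y=Y^X$, the difference in (6) has norm at most $|\Xi^X-\Xi^{X'}|+(\kappa-1)|Y^X-Y^{X'}|$. Minkowski's inequality proves (3).

### 3.2 The logarithmic bound

We construct an observation $Z$ that carries little information about $X$ but nearly determines the law of $B$ given $(A,X)$. Conditioning on an auxiliary noisy observation is familiar from stochastic localization; see Li and Zadik (2026) for a recent Bayesian treatment. The choice of an index in Step 2 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

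**Step 1: estimates for $A$ given $X$.** Let $\mu(x)=\mathbb E[A|X=x]$. Then $\partial_j\mu=\mathbb E[(A-\mu)\mathcal S_{Y,j}|X=x]$ and $\operatorname{Cov}(A|X)\preceq I$. Hence
$$\mathbb E\|\nabla\mu(X)\|_F^2\le\mathbb E|\mathcal S_Y|^2\le\Lambda.\tag{7}$$

Condition on $X=x$. Averaging $\mathbb Ee^{\langle t,A-\mu\rangle}\le e^{|t|^2/2}$ over $t\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{|A-\mu|^2/4}\le2^{s/2}$. For a centered function $f(Y)$, the variational formula for entropy then gives
$$\mathbb E[f^2|A-\mu|^2]\le4\operatorname{Ent}(f^2)+2s\log2\;\mathbb Ef^2\le10s\,\mathbb E|\nabla f|^2.$$
Apply this to each component of $\mathcal S_Y$ and average over $X$ to get
$$\mathbb E\big[|\mathcal S_Y|^2\mathbf 1_{\{|A-\mu(X)|>R\}}\big]\le10s\Lambda/R^2.\tag{8}$$

The function $v=-\log\pi_{A|X}(\cdot|x)$ has Hessian
$$\mathbb E[\nabla_a^2\Phi|a,x]-\operatorname{Cov}(\nabla_a\Phi|a,x)\preceq\kappa I.$$
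Expanding $v$ at its minimum gives $\pi_{A|X}\le(\kappa/2\pi)^{s/2}$. Next expand $v(a)$ at $A$ and average. Since $\mathbb E\nabla v(A)=0$, $\mathbb E\langle\nabla v(A),A\rangle=s$ and $\mathbb Ev(A)\le\frac s2\log(2\pi e)$, we get
$$v(a)\le\tfrac s2\log(2\pi)+\tfrac\kappa2\big(|a-\mu(x)|^2+s\big).$$

Let $\mathrm{vol}$ be the volume of a ball of radius $2R$ in $\mathbb R^s$. This ball contains a cube of side $4$, so $\mathrm{vol}\ge(2\pi)^{s/2}$. Integrating the density of $\mathcal N(0,I/\kappa)$ over the ball gives $\mathrm{vol}\cdot(\kappa/2\pi)^{s/2}\le e^{2\kappa R^2}$. Therefore
$$e^{-5\kappa R^2}\le\mathrm{vol}\cdot\pi_{A|X}(a|x)\le e^{2\kappa R^2}\qquad\text{if }|a-\mu(x)|\le3R.\tag{9}$$

**Step 2: the auxiliary observation.** All new variables are drawn independently of $Y$ given $X$. Let $W=\mu(X)+\varepsilon$, where $\varepsilon$ has independent coordinates with density $l^{-1}\cos^2(\pi t/2l)$ on $[-l,l]$, and $l=R/\sqrt s$. Then $|\varepsilon|\le R$. Each coordinate has Fisher information $\pi^2/l^2$, so (7) gives $\mathbb E|\mathcal S_W|^2\le\pi^2s\Lambda/R^2$.

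Put $N=\lceil e^{2\kappa R^2}\rceil$. Given $(X,W)$, draw independent pairs $(A_i,B_i)$ for $i\le N$. Here $A_i$ is uniform on the ball of radius $2R$ about $W$, and $B_i\sim\pi_{B|A,X}(\cdot|A_i,X)$. Let $Z_i=(W,A_1,B_1,\dots,A_i,B_i)$, with $Z_0=W$.

The score of $Z_i$ is $\mathcal S_W+\sum_{t\le i}\nabla_x\log\pi_{B|A,X}(B_t|A_t,X)$, and its terms are orthogonal in $L^2$. By (9), the density of $A_t$ given $X$ is at most $e^{5\kappa R^2}\pi_{A|X}$. The Poincaré inequality in $b$ thus gives
$$\mathbb E|\mathcal S_{Z_i}|^2\le J:=\pi^2s\Lambda/R^2+Ne^{5\kappa R^2}\delta\qquad(0\le i\le N).$$
By (5), $I(X;Z_i)\le J/2$. By the chain rule, some $i\in\{1,\dots,N\}$ satisfies
$$I(X;B_i|A_i,Z_{i-1})\le J/(2N).$$
Fix this $i$ and set $Z=Z_{i-1}$.

**Step 3: splitting the loss.** Let $\iota(a,z)=I(X;B|A=a,Z=z)$. Since $I(X;Z|A)\le I(X,A;Z)=I(X;Z)$, we have
$$\mathcal E\le J/2+\mathbb E\,\iota(A,Z).$$

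Consider first the event $|A-W|\le2R$. Let $q(\cdot|a,z)$ be the law of $B_i$ given $A_i=a$ and $Z=z$. Put $\Delta(x,a,z)=D_{\rm KL}(\pi_{B|a,x}\|q(\cdot|a,z))$, so that $\iota(A,Z)\le\mathbb E[\Delta(X,A,Z)|A,Z]$. By (9),
$$\mathbb E\big[\iota\,\mathbf 1_{\{|A-W|\le2R\}}\big]\le e^{2\kappa R^2}\,\mathbb E\Delta(X,A_i,Z)=e^{2\kappa R^2}I(X;B_i|A_i,Z)\le J/2.$$

On the complementary event, $|A-\mu(X)|>R$. There we use the prior as the reference measure and apply (5):
$$\iota(A,Z)\le\mathbb E\big[D_{\rm KL}(\pi_{X|Y,Z}\|\pi_X)\,\big|\,A,Z\big]\le\mathbb E\big[|\mathcal S_Y|^2+|\mathcal S_Z|^2\,\big|\,A,Z\big].$$
The event is determined by $(A,Z)$, so by (8) it contributes at most $10s\Lambda/R^2+J$. Altogether $\mathcal E\le2J+10s\Lambda/R^2$, which implies (4). ∎

## 4 Folded models and proof of Theorem 3

The idea is to let the retained data determine the parameter only up to an unknown codeword. The remaining data reveal that codeword. Their conditional law is locally constant in the parameter, except on a very rare event, so $H_Y$ barely registers them.

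### 4.1 Three ingredients

For $s\le5$, put $n=k=1$. For $s\ge6$, put $n=2\lfloor s/6\rfloor$ and $k=3n/2$. In both cases $2k\le s$ and $s/6\le n\le s$. We regard complex spaces as real Euclidean spaces. For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, let
$$z(\theta)=n^{-1/2}(e^{i\theta_j})_{j\le n},\qquad\|\theta\|_*=|z(\theta)-z(0)|.$$

The first ingredient is a map that folds this torus onto its image with exponentially many well-separated sheets.

**Proposition 1.** *There is a universal $r_0\in(0,1)$ with the following property. There are $\xi_1,\dots,\xi_k\in\mathbb Z^n$ with $|\xi_l|^2\le12$, and a subgroup $\Gamma\subset\{0,\pi\}^n$ with $|\Gamma|\ge\max\{2,2^{n/2}\}$, such that*
$$g(\theta)=k^{-1/2}\big(e^{i\langle\xi_l,\theta\rangle}\big)_{l\le k}$$
*is invariant under translation by $\Gamma$, and*
$$\|\theta\|_*\le r_0\ \Longrightarrow\ \|\theta\|_*\le10\,|g(\theta)-g(0)|.\tag{10}$$

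*Proof.* See Appendix A. ∎

In particular, $\|\gamma\|_*>r_0$ for every nonzero $\gamma\in\Gamma$.

Write $u=(u_a,u_b)\in\mathbb C^k\times\mathbb C^n$. Let $O_\theta$ be the diagonal unitary map sending $(g(0),z(0))$ to $(g(\theta),z(\theta))$. Its generators $D_j=\partial_{\theta_j}O_\theta|_{\theta=0}$ are skew-symmetric and satisfy
$$\textstyle\sum_j|D_ju|^2\le12|u|^2.\tag{11}$$
Put $\ell=14080/r_0$ and $u^0=(\ell g(0),0)$.

The second ingredient is a convex function that singles out one sheet, yet is infinitesimally invariant near $u^0$.

**Proposition 2.** *There is a smooth function $\psi$ with $0\preceq\nabla^2\psi\preceq I$ and $|\nabla_a\psi|,|\nabla_b\psi|\le1$ such that, whenever $|u-u^0|<5$,*
$$\langle\nabla\psi(u),D_ju\rangle=0\ \text{ for all }j,\qquad|\nabla_b\psi(u)-z(0)|\le r_0/8.$$

*Proof.* See Appendix A. ∎

The third ingredient confines the noise and yields the sharp dependence on large $\kappa$.

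**Proposition 3.** *There is a convex nondecreasing $C^2$ function $h$ on $[0,\infty)$ that vanishes on $[0,1]$, has bounded derivative, and satisfies*
$$h(3)\ge\kappa/2,\qquad h'(3)\ge\kappa,\qquad h''\le\min\{\kappa,(4+16h)^3\}.$$

*Proof.* See Appendix A. ∎

Set $w(u)=h(|u_a-\ell g(0)|)+h(|u_b|)$. The Hessian of $h(|\cdot|)$ at radius $t$ has eigenvalues $h''(t)$ and $h'(t)/t\le\max_{[0,t]}h''$. Hence
$$0\preceq\nabla^2w\preceq\min\{\kappa,(4+16w)^3\}\,I.\tag{12}$$

### 4.2 The base model

With $C_0$ a sufficiently large universal constant, put
$$\eta=\frac{\min\{1,\kappa-1\}}{20},\qquad\rho^2=C_0\Big(\frac n{\eta^2}+\frac{\log(1/\tau)}\kappa\Big).$$
Let $X\sim\mathcal N(0,I_n)$. Let $\theta_j$ be $2\pi$ times the standard normal distribution function at $X_j$. Then $\theta$ is uniform on the torus, it determines $X$, and $(d\theta_j/dx_j)^2\le2\pi$.

Independently of $X$, draw $U$ from the law $\nu\propto e^{-\rho^2v}$, where
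$$v(u)=\tfrac12|u-u^0|^2+\eta\,\psi(u)+\eta\,w(u).$$
The base model is
$$(A,B)=\rho\,O_\theta U\in\mathbb R^{2k}\times\mathbb R^{2n}.$$
Let $\Phi$ be its potential. Put $\Lambda_0=\mathbb E\|\nabla_x\nabla_y\Phi\|_F^2$ and $\delta_0=\mathbb E\|\nabla_x\nabla_b\Phi\|_F^2$.

**Proposition 4.** *The base model satisfies $I(X;B|A)\ge0.3\,n$, $\Lambda_0\le C\rho^2$ and $\delta_0\le\tau/100$.*

*Proof.* **Concentration.** Define $\nu_0$ like $\nu$, but without the term $\eta w$. Its mode $u^*$ satisfies $u^*=u^0-\eta\nabla\psi(u^*)$, so $|u^*-u^0|<1/10$. Since $w$ vanishes near $u^*$, this point is also the mode of $\nu$. Both laws are $\rho^2$-strongly log-concave in dimension at most $5n$. For large $C_0$, Markov's inequality gives, under either law,
$$\mathbb P(|U-u^*|\le\eta r_0/8)\ge0.99.\tag{13}$$
In particular $\nu_0(w=0)\ge1/2$, so
$$d\nu/d\nu_0\le2e^{-\eta\rho^2w}.\tag{14}$$

**Information in $B$.** Write $\theta=\theta'+\gamma$, with $\theta'$ uniform on the torus and $\gamma$ uniform on $\Gamma$, independently. The map $O_\gamma$ is the identity on $\mathbb C^k$. Thus $\gamma$ is independent of $(\theta',A)$, and
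$$I(X;B|A)\ge I(\gamma;B|A,\theta')=\log|\Gamma|-H(\gamma|A,B,\theta').$$
Proposition 2 gives $|u_b^*+\eta z(0)|\le\eta r_0/8$. By (13), the vector $-B/(\eta\rho)$ therefore lies within $r_0/4$ of $z(\theta'+\gamma)$ with probability at least $0.99$. As $\gamma$ ranges over $\Gamma$, these points are more than $r_0$ apart. Fano's inequality gives
$$I(X;B|A)\ge0.99\log|\Gamma|-0.057\ge0.9\log|\Gamma|\ge0.3\,n.$$

**Mixed derivatives.** With $u=O_{-\theta}y/\rho$, the potential $\Phi$ equals $\rho^2v(u)$ plus a constant independent of $\theta$. Hence
$$\partial_{\theta_j}\nabla_y\Phi=-\rho\,O_\theta\nabla_u\langle\nabla v(u),D_ju\rangle.$$
The function $v-\eta\psi$ is an $O_\theta$-invariant function of $u-u^0$. It follows that
$$\nabla_u\langle\nabla v,D_ju\rangle=(I+\eta\nabla^2w)D_ju^0+\eta\big(\nabla^2\psi\,D_ju-D_j\nabla\psi\big).\tag{15}$$

The first term of (15) has no $b$-component. By (11) and (12), its squared norms sum over $j$ to at most $C(1+w)^6$. This has expectation at most $C$, by (14) and $\eta\rho^2\ge1$.

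The second term equals $\eta\nabla_u\langle\nabla\psi,D_ju\rangle$, so it vanishes on $\{|u-u^0|<5\}$. Elsewhere its squared norms sum to at most $24(|u|^2+2)$, and $w\ge h(3)\ge\kappa/2$. Gaussian concentration gives $\nu_0(|u-u^0|\ge5)\le e^{-8\rho^2}$ and $\int|u|^4d\nu_0\le C$. By (14) and Cauchy–Schwarz, the second term contributes at most
$$Ce^{-\eta\kappa\rho^2/2-4\rho^2}\le Ce^{-\kappa\rho^2/40}.$$

Thus $\Lambda_0\le C\rho^2$ and $\delta_0\le C\rho^2e^{-\kappa\rho^2/40}$, with $C$ independent of $C_0$. Since $\kappa\rho^2\ge C_0(1+\log(1/\tau))$, a large $C_0$ gives $\delta_0\le\tau/100$. ∎

### 4.3 Hiding the codeword from all linear summaries

We now replace each coordinate of $B$ by a long block of variables. We need the entropy form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). Let $\mathcal N$ be the standard Gaussian law. If orthogonal projectors $\Pi_i$ and weights $c_i\ge0$ satisfy $\sum_ic_i\Pi_i\preceq I$, then every law $\mu$ satisfies
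$$\textstyle\sum_ic_i\,D_{\rm KL}(\Pi_{i\#}\mu\|\Pi_{i\#}\mathcal N)\le D_{\rm KL}(\mu\|\mathcal N).\tag{16}$$
Indeed, the analogous inequality for relative Fisher information follows from Jensen's inequality. Integrating it along the Ornstein–Uhlenbeck flow gives (16).

**The enlarged model.** The base potential is
$$\Phi=\tfrac12|a-\rho\ell g(\theta)|^2+\tfrac12|b|^2+\Psi(x,a,b)+\text{const},\qquad\Psi=\eta\rho^2(\psi+w)(O_{-\theta}y/\rho).$$
Here $\nabla_y\Psi$ is bounded and $0\preceq\nabla^2_y\Psi\preceq\eta(1+\kappa)I$.

Write the base likelihood as $F(x,a,b)$ times the standard Gaussian density of $b$. Since $h'(3)\ge\kappa>1\ge|\nabla_b\psi|$,
$$0<F(x,a,b)\le C'\exp(-|a|^2/4-c'|b|).\tag{17}$$
Primed constants depend only on the base model. The function $F$ is also bounded away from zero on bounded sets of $(a,b)$, uniformly in $x$.

For $\tilde b\in(\mathbb R^N)^{2n}$, define $T(\tilde b)\in\mathbb R^{2n}$ by
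$$T_i(\tilde b)=\frac1{\sigma\sqrt N}\sum_{l=1}^N\big(\cos\tilde b_{il}-e^{-1/2}\big),\qquad\sigma^2=\tfrac12(1-e^{-1})^2>\tfrac16.$$
Then $\|\nabla T\|_{\rm op}^2\le6$ and $\|\nabla^2T_i\|_{\rm op}\le\sqrt{6/N}$. Under $\mathcal N$, the vector $T$ is centered with identity covariance, and it converges in law to $\mathcal N(0,I_{2n})$ as $N\to\infty$.

Let $Y_N=(A_N,B_N)$ have conditional law
$$\mathcal Z_N(x)^{-1}F(x,a,T(\tilde b))\,da\,\mathcal N(d\tilde b),$$
where $\mathcal Z_N(x)$ is the normalizing constant.

**Curvature.** The two bounds on $T$ show that the Hessian in $(a,\tilde b)$ of the new potential lies between $(1-\epsilon_N)I$ and $(1+6\eta(1+\kappa)+\epsilon_N)I$, where $\epsilon_N\to0$. Our choice of $\eta$ gives $6\eta(1+\kappa)\le0.9(\kappa-1)$. For large $N$, the data $Y=\sqrt{1-\epsilon_N}\,Y_N$ therefore satisfy the Hessian bounds of Definition 1. The smoothness and growth conditions are inherited from the base model. This rescaling preserves mutual information and multiplies the diagnostic matrix by $1+o(1)$.

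**Convergence.** By Chebyshev's inequality for $T$, the constants $\mathcal Z_N(x)$ are bounded away from zero uniformly in $x$ and $N$. The central limit theorem, (17) and dominated convergence then give $\mathcal Z_N(x)\to1$ and
$$\mathbb Ef(X,A_N,T(B_N))\to\mathbb Ef(X,A,B)\tag{18}$$
for every continuous $f$ bounded by a polynomial in $(a,b)$.

The new mixed derivatives are the old ones evaluated at $(x,a,T)$, with the $b$-rows multiplied by $\nabla T^T$. By (18) and Proposition 4, for large $N$,
$$\Lambda\le C\rho^2,\qquad\sum_{j>s}\lambda_j(H_Y)\le6\delta_0+o(1)\le\tau/10.\tag{19}$$
The second bound uses $2k\le s$ and the minimizing property of the eigenvalue tail.

Mutual information is weakly lower semicontinuous, so (18) also gives
$$\liminf_N I(X;Y_N)\ge I(X;A,B).$$
The conditional densities of $A_N$ converge pointwise to those of $A$ and are bounded by $C'e^{-|a|^2/4}$. The marginal and conditional differential entropies therefore converge, and $I(X;A_N)\to I(X;A)$.

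**Linear summaries.** If $Q$ has rank at most $s'$, then $QY$ is a function of $(A_N,\Pi B_N)$ for some orthogonal projector $\Pi$ of rank at most $s'$.

Let $\mu_{x,a}$ be the law of $B_N$ given $X=x$ and $A_N=a$. It is invariant under sign changes and permutations within each block. The average of the conjugates of $\Pi$ over this group is diagonal, with entries at most $s'/N$. By (16),
$$I(X;\Pi B_N|A_N)\le\mathbb ED_{\rm KL}(\Pi_\#\mu_{X,A_N}\|\Pi_\#\mathcal N)\le\frac{s'}N\,\mathbb ED_{\rm KL}(\mu_{X,A_N}\|\mathcal N).$$
The last expectation is at most $\log\sup(F/\mathcal Z_N)$ plus the conditional differential entropy of $A_N$ given $X$. It is thus bounded uniformly in $N$. Consequently,
$$\liminf_{N\to\infty}\ \inf_Q\,\big[I(X;Y)-I(X;QY)\big]\ge I(X;B|A)\ge0.3\,n.$$

Fix $N$ so large that $m>s$, that the curvature bounds and (19) hold, and that every such loss is at least $n/4\ge s/24$. By (2), $\Lambda\ge n/2\ge1/2$, so the tail in (19) is at most $\tau\Lambda$. The bound on $\Lambda$ follows from the definition of $\rho$. This proves Theorem 3. ∎

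## 5 Discussion

Under Definition 1 and for $s\ge2$, Theorem 1 identifies the best relative error guarantee available from the relative eigenvalue tail of $H_Y$. At fixed $s$, it is linear for $\kappa=1$ and logarithmic for $1<\kappa<\infty$. For $\kappa=\infty$ it does not tend to zero with the tail. Three directions remain.

**Other diagnostics.** Inequality (6) does not use the upper Hessian bound. It gives a linear certificate in terms of the second moment matrix of $\nabla_y\Phi(X,Y)-\nabla_y\Phi(X',Y)$. This matrix evaluates the likelihood at pairs $(X',Y)$ that are not drawn from the joint law. Its practical performance deserves study.

**Structured likelihoods.** In our examples the noise rotates with the parameter. We do not determine the optimal certificate for non-Gaussian *additive* noise, or for a fixed data dimension. Our logarithmic lower bound also leaves out $s=1$.

**The full spectrum.** Theorem 1 uses only the trace and one tail sum. Knowing all the eigenvalues may improve the factor $s$ when the leading ones are very unequal.

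## Appendix A: Proofs of Propositions

**Proof of Proposition 1.** Put $\alpha=1/(256e^5)$ and $r_0=\sqrt{2\alpha}$. For $n=1$, take $\xi_1=2$ and $\Gamma=\{0,\pi\}$. Then (10) holds because $|e^{i\theta}+1|\ge1$ when $\|\theta\|_*\le1$.

For even $n$ we use an expander code (Sipser and Spielman, 1996), with the usual random construction. Give six half-edges to each of $n$ indices and twelve to each of $n/2$ checks, and match them uniformly. For $1\le t\le\alpha n$, the probability that some $t$ indices have at most $4t$ neighboring checks is at most
$$\binom nt\binom{n/2}{4t}\Big(\frac{8t}n\Big)^{6t}\le\Big(\frac{64e^5t}n\Big)^t\le4^{-t}.$$
These probabilities sum to less than one. We can therefore fix a graph in which every index set $\Sigma$ with $|\Sigma|\le\alpha n$ meets at least $4|\Sigma|$ checks. Identify each check with its set of neighbors. Each index lies in at most six checks, so at least $2|\Sigma|$ checks meet such a $\Sigma$ exactly once.

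Let the $\xi_l$ be the $n$ vectors $2e_j$ and the $n/2$ indicator vectors of the checks. Let $\Gamma$ consist of the vectors $\pi\mathbf 1_\Sigma$ for which $\Sigma$ meets every check an even number of times. Then $|\Gamma|\ge2^{n/2}$, and $g$ is $\Gamma$-invariant.

Suppose that $\|\theta\|_*\le r_0$. Write $\theta=\pi\mathbf 1_\Sigma+\varphi$ with all $|\varphi_j|\le\pi/2$. Then $2|\Sigma|\le n\|\theta\|_*^2$, so $|\Sigma|\le\alpha n$.

Put $D=\sqrt k\,|g(\theta)-g(0)|$. The frequencies $2e_j$ give $|\varphi|\le D$. The degree bounds give $\sum_{\mathsf c}\langle\mathbf 1_{\mathsf c},\varphi\rangle^2\le72|\varphi|^2$, where $\mathsf c$ runs over the checks. The triangle inequality, on the checks that meet $\Sigma$ once, now yields
$$2\sqrt{2|\Sigma|}\le D+\sqrt{72}\,|\varphi|\le9.5D.$$
Therefore $\sqrt n\,\|\theta\|_*\le2\sqrt{|\Sigma|}+|\varphi|\le8D$. Since $8\sqrt{k/n}<10$, this proves (10). ∎

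**Proof of Proposition 2.** Put $P(\theta)=(g(\theta),z(\theta))$ and
$$K=\operatorname{conv}\{P(\theta):\|\theta\|_*\le r_0\},\qquad\psi_0(u)=\max_{p\in K}\big(\langle u,p\rangle-\tfrac12|p|^2\big).$$
The function $\psi_0$ is convex. Its gradient is the maximizer $p$, which is the Euclidean projection of $u$ onto $K$. Hence $\nabla\psi_0$ is 1-Lipschitz, and both its components have norm at most one.

Let $|u-u^0|<6$. The projection $p$ maximizes $\langle u-p,\cdot\rangle$ over $K$. It is therefore a convex combination of points $P(\theta)$ with $\|\theta\|_*\le r_0$ that also maximize this functional. For such a point, put $\Delta=|g(\theta)-g(0)|$. We have $|u-p-u^0|<8$, and (10) gives $|P(\theta)-P(0)|\le11\Delta$. Thus
$$0\le\langle u-p,P(\theta)-P(0)\rangle\le-\tfrac\ell2\Delta^2+88\Delta.$$
It follows that $\|\theta\|_*\le10\Delta\le1760/\ell=r_0/8$.

This has two consequences. First, $|p_b-z(0)|\le r_0/8$. Second, $O_\varphi p\in K$ for all small $\varphi$. The function $\varphi\mapsto\langle u,O_\varphi p\rangle$ then has a local maximum at zero. Hence $\langle u,D_jp\rangle=0$, that is, $\langle\nabla\psi_0(u),D_ju\rangle=0$.

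Let $\psi$ be the convolution of $\psi_0$ with a smooth radial probability density supported in the unit ball. This convolution preserves the global bounds and commutes with every $O_\varphi$. Both local properties therefore hold for $|u-u^0|<5$. ∎

**Proof of Proposition 3.** Choose a continuous $\zeta$ with $\mathbf 1_{[3/2,3]}\le\zeta\le\mathbf 1_{[1,4]}$. Define $h$ by $h(0)=h'(0)=0$ and
$$h''(t)=\zeta(t)\,q(t)^{-3},\qquad q(t)=\max\{2-t,\kappa^{-1/3}\}.$$
Then $h''=\kappa$ on $[2,3]$. All the claims are immediate except $h''\le(4+16h)^3$.

Let $t\le2$ and $q=q(t)$. If $q\ge1/4$, then $h''(t)\le4^3$. Otherwise $[t-q,t]\subset[3/2,2]$, and $h''\ge(2q)^{-3}$ on this interval. Hence $h(t)\ge1/(16q)$, which gives $h''(t)\le(16h(t))^3$. For $t>2$, use $h''(t)\le h''(2)$ and $h(t)\ge h(2)$. ∎
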